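# The Price of Unknown Separation in Linear Bandits with Hidden Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with hidden symmetry, the parameter is constant on the blocks of an unknown partition of the $d$ coordinates into at most $d_0$ blocks. Tran, Ta, Mandal and Tran-Thanh obtained regret of order $T^{2/3}$ in general, and $\sqrt T$ when the block values are known to be well separated, with logarithmic dependence on $d$. They asked whether one algorithm can have both guarantees. We show that none can, and we determine the trade-off up to logarithmic factors. If the regret must be at most $B$ on separated instances with at most $k$ blocks, then the best worst-case regret in high dimension is
$$\min\Big\{T,\ (\kappa d_0)^{1/3}T^{2/3}+k^{1/4}\,T\sqrt{\kappa/B}\Big\},$$
where $\kappa$ is a condition number of the arm set. For permutation-invariant arm sets the factor $k^{1/4}$ disappears, and the rate is again tight.

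## 1 Introduction

Symmetry can make a high-dimensional bandit tractable. If the reward is invariant under a group of coordinate permutations, then the parameter has one degree of freedom per orbit. Tran et al. [1] studied the case where the group is hidden and its orbit partition belongs to a known collection of size $d^{O(d_0)}$. Their algorithm Explore-Models-then-Commit (EMC) has regret $\tilde O(d_0^{2/3}T^{2/3})$ on well-conditioned arm sets. Their second algorithm has regret of order $\sqrt T$ if the values on different orbits differ by at least $T^{-1/4}$, but it has no guarantee otherwise.

A learner who does not know the group is unlikely to know the separation. Section 5 and Appendix C.2 of [1] therefore ask for a single algorithm with regret $\sqrt T$ on separated instances and $T^{2/3}$ on all instances. They obtain the weaker pair $\tilde O(d_0\sqrt T)$ and $\tilde O(d_0\sqrt T+d_0^{1/2}T^{3/4})$. They also note that the corresponding question for sparse bandits is unresolved.

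Our contributions are as follows.

1. **The two guarantees are incompatible.** Regret $\tilde O(\sqrt T)$ on a single fully symmetric instance forces regret $\tilde\Omega(T^{3/4})$ on an instance with two orbits (Theorem 1).
2. **We determine the trade-off for general arm sets** (Theorems 2 and 4). The lower bound holds for sparse, interval, non-crossing and non-nesting partitions. The size of the collection does not enter the additional term. That term is the cost of *testing* one candidate symmetry, and it grows as the fourth root of the number of orbits.
3. **Invariance of the arm set removes exactly this fourth root** (Theorems 1 and 7). If fast regret is required only on instances with exactly $d_0$ orbits, adaptation is free (Proposition 8).

Consider the regime of the question: $C=1$, $\kappa=\tilde\Theta(d_0)$, separation $T^{-1/4}$, and regret $\tilde O(d_0\sqrt T)$ on separated instances (see Section 2 for notation). Such instances have $O(T^{1/6})$ orbits, so take $d_0\le T^{1/6}/\mathrm{polylog}(dT)$. The worst-case regrets compare as follows.

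| Arm sets | Tran et al. [1] | This paper |
|---|---|---|
| General | $\tilde O(d_0^{1/2}T^{3/4})$ | $\tilde\Theta(d_0^{1/4}T^{3/4})$ |
| Permutation-invariant | $\tilde O(d_0^{1/2}T^{3/4})$ | $\tilde\Theta(T^{3/4}+d_0^{2/3}T^{2/3})$ |

Complete proofs are in the appendices.

### 1.1 Related Work

**Sparse linear bandits.** Hao et al. [2] identified the $T^{2/3}$ regime and obtained $\sqrt T$ regret under a known minimum signal. Jang et al. [3] found the optimal dependence on the sparsity. The first term of our trade-off is the analogue of their rate, and our contribution is the second term. From [2] we take the idea of mixing costly informative arms with cheap uninformative ones. From [3] we take the coordinatewise estimator in Step 1 of our algorithm.

**Model selection.** Impossibility of adaptation is known for unknown smoothness [4, 5] and for unknown dimension in nested linear bandits [6]. Theorem 1 uses the same change-of-measure principle. Those results do not cover well-conditioned arm sets, where one pull is informative about every coordinate. Tests for deciding when to leave a small model appear in [7, 8]. The test of Ghosh et al. [7] assumes that the deviation from linearity is spread over many arms. Ours needs no such assumption.

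**Misspecification and testing.** A uniform misspecification $\omega$ of a $k$-dimensional model can cost $\omega\sqrt k\,T$ regret [9], and the adaptive algorithm of [1] pays this factor. We avoid it by comparing two estimators, in the spirit of Hausman [10]. Our multi-scale sampling is Levin's work investment strategy [11]. Balcan et al. [12] compare random halfspaces with independent labels to bound the cost of active testing. In dimension $k$ they obtain $\tilde\Omega(k^{1/3})$, against an upper bound of $\tilde O(\sqrt k)$. Lemma 3 makes a similar comparison for noisy linear responses, where a martingale argument reaches the square root.

## 2 Problem Setting

In each round $t\in[T]$ the learner chooses $x_t$ from a compact set $\mathcal X\subset\mathbb R^d$ and observes $y_t=\langle x_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. The regret is
$$R_T(\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle x,\theta\rangle-\langle x_t,\theta\rangle\Big).$$
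We write $\Pi_F$ for the orthogonal projection onto $F$, and $\|v\|_A^2=v^\top Av$.

**Partitions and fixed-point subspaces.** For a partition $\pi$ of $[d]$, let $m_\pi$ be the space of vectors that are constant on its blocks. This is the fixed-point subspace of any permutation group whose orbits are those blocks. The learner knows a collection $\mathcal Q$ of partitions, in which the largest number of blocks is $d_0$. Put $\mathcal M=\{m_\pi:\pi\in\mathcal Q\}$. We use the assumptions of [1], with the noise level and the reward bound set to one.

**Assumption 1 (Sub-exponential collection).** $|\mathcal Q|\le d^{c_0d_0}$ for a constant $c_0\ge1$.

**Assumption 2 (Bounded and exploratory arms).** For all $x\in\mathcal X$ and $m,m'\in\mathcal M$, we have $\|\Pi_{m+m'}x\|^2\le K$. Moreover, some distribution $\nu$ on $\mathcal X$ has $V:=\mathbb E_\nu xx^\top\succeq CI$, where $C>0$.

The constants $K$ and $C$ play the roles of $K_x$ and $C_{\min}$ in [1]. Put
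$$\kappa=K/C,\qquad W_0=(\kappa d_0)^{1/3}T^{2/3}.$$
EMC has regret $\tilde O(W_0)$. Since $K\ge\mathbb E_\nu\|\Pi_mx\|^2\ge C\dim m$, we always have $\kappa\ge d_0$. Throughout, constants depend only on $c_0$, and tildes hide powers of $\log(dT)$.

**Separation and adaptation.** Let $\Theta$ be the set of $\theta\in\bigcup_{m\in\mathcal M}m$ with $\max_x|\langle x,\theta\rangle|\le1$. For $k\le d_0$, let $\Theta_{k,\varepsilon}$ consist of those $\theta\in\Theta$ that lie in $m_\pi$ for some $\pi\in\mathcal Q$ with at most $k$ blocks, with values on different blocks at least $\varepsilon$ apart. We study
$$W(B)=\inf\Big\{\sup_{\theta\in\Theta}R_T(\theta)\ :\ \text{algorithms with }\sup_{\theta\in\Theta_{k,\varepsilon}}R_T(\theta)\le B\Big\}.$$
The learner knows $k$, $\varepsilon$ and the budget $B$, but not whether $\theta\in\Theta_{k,\varepsilon}$. We call $\mathcal X$ *invariant* if it is closed under all coordinate permutations.

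## 3 Impossibility Result of Adapting to Unknown Separation

Among partitions with at most $d_0$ blocks, let $\mathcal Q^{\rm int}$ be those whose blocks are intervals. Let $\mathcal Q^{\rm sp}$ be those with at most one non-singleton block. Below, $c_1$ is a sufficiently large constant.

### 3.1 Invariant Arm Sets

**Theorem 1.** Let $\mathcal Q=\mathcal Q^{\rm sp}$, $d_0\ge2$, $d\ge c_1d_0(d_0+T)$ and $K/C\ge c_1d_0$. There are an invariant arm set satisfying Assumption 2 and a constant vector $\theta^0\in\Theta$ such that, for every $B>0$, every algorithm with $R_T(\theta^0)\le B$ has
$$\sup_{\theta\in\Theta}R_T(\theta)=\Omega\Big(\min\big\{T,\ W_0+T\sqrt{\kappa/B}\big\}\Big).$$

A constant vector has one orbit, so $\theta^0$ belongs to every $\Theta_{k,\varepsilon}$. Taking $d_0=2$, $C=1$, $K=O(1)$ and $d=O(T)$ answers the question of [1] in the negative. Indeed, any budget $B=o(T^{2/3})$ then rules out worst-case regret $O(T^{2/3})$.

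### 3.2 General Arm Sets

**Theorem 2.** Let $\mathcal Q$ satisfy Assumption 1 and contain $\mathcal Q^{\rm int}$ or $\mathcal Q^{\rm sp}$. Suppose that $d_0\ge8$, $3\le k\le d_0$, and
$$d\ge c_1d_0(d_0+T),\qquad K/C\ge c_1d_0\log d,\qquad C\varepsilon^2k^3\log d\le1/c_1 .$$
There is an arm set satisfying Assumption 2 on which, for every $B\ge1/(C\varepsilon^2)$,
$$W(B)=\Omega\bigg(\min\Big\{T,\ W_0+k^{1/4}\,T\sqrt{\frac{\kappa}{B\log d}}\Big\}\bigg).$$

The non-crossing and non-nesting collections both qualify [1, Appendix D].

The last two displayed conditions lose only logarithmic factors. We have already seen that $\kappa\ge d_0$. Also, a separated parameter with $k$ distinct values satisfies $1\ge C\|\theta\|^2\ge C\varepsilon^2(k^3-k)/12$.

**Remark (Unknown minimum signal).** Every parameter in the proof of Theorem 2 is $d_0$-sparse, and the separated ones have nonzero entries of magnitude at least $\varepsilon$. Take $d_0=8$, $K=1$ and $C\asymp1/\log d$, so that the arms lie in $[-1,1]^d$. It follows that in sparse bandits too, regret $\tilde O(\sqrt T)$ under minimum signal $T^{-1/4}$ forces worst-case regret $\tilde\Omega(T^{3/4})$.

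The factor $k^{1/4}$ arises because the unknown values on $k$ orbits can imitate a broken symmetry. The next lemma shows that adaptive sampling does little to expose the imitation.

**Lemma 3.** Let $f$ be a centred Gaussian vector indexed by a set of size $L$. A strategy adaptively chooses $n$ indices $x_t$ and observes $f(x_t)+\eta_t$. Let $P$ be the law of the transcript when $f$ has covariance $\tau^2I$. Let $Q$ be its law when the covariance is $\tau^2(I+\Delta)$, where every entry of $\Delta$ has magnitude at most $\mu$. If $\alpha:=n\tau^2\mu\le1/2$, then
$$\mathrm{TV}(P,Q)\le2\alpha\sqrt{\log(2L)}.$$

**Proof sketch of Theorem 2.** We add a Gaussian perturbation of norm about $\rho$ to a separated parameter. In one case it changes the values on the existing orbits, and the instance stays separated. In the other case it breaks the symmetry on a hidden set of about $k$ coordinates.

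On the informative arms, both cases give Gaussian functions with correlations $\mu\approx k^{-1/2}$. The budget allows only $O(B)$ pulls of these arms. By Lemma 3, the two cases cannot be told apart when $BC\rho^2\ll\sqrt k$. Missing the broken symmetry costs about $\sqrt K\rho$ per round.

## 4 The Case of General Arm Sets

### 4.1 The Guess-Test-then-Commit Algorithm

Let $\Lambda=\lceil4\log(2dT)\rceil$. The algorithm guesses a subspace $\hat m\in\mathcal M$, with projection $\Pi$, and uses three operations.

- The *fit* to a list of pulls is $G^{-1}\sum_t\Pi x_t\,y_t$, where $G=\sum_t\Pi x_t(\Pi x_t)^\top$ is inverted on its range.
- To *check* a Gaussian vector $r$ of dimension $k'\le k$ and known covariance $\Gamma$ is to raise an alarm if $\|r\|^2_{\Gamma^{-1}}>k'+2\sqrt{k\Lambda}+2\Lambda$.
- An *alarm* ends the procedure, and EMC is run afresh for the remaining rounds.

**Algorithm 1.** The inputs are $T$, $k$, $\varepsilon$ and an integer $n\ge k\sqrt T+1/(C\varepsilon^2)$.

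**Step 1 (Guess).** Pull $8\Lambda$ batches of $200n$ arms drawn from $\nu$. Average $V^{-1}x_ty_t$ within each batch, and let $\tilde\theta$ be the coordinatewise median of the averages. Join $i$ and $j$ when $|\tilde\theta_i-\tilde\theta_j|\le\varepsilon/2$, and let $\hat\pi$ be the partition into connected components. Raise an alarm if $\hat\pi\notin\mathcal Q$ or if $\hat\pi$ has more than $k$ blocks. Set $\hat m=m_{\hat\pi}$.

**Step 2 (Test).** Let $\nu'$ be the equal mixture of $\nu$ and a G-optimal design for $\Pi\mathcal X$. Put $V'=\mathbb E_{\nu'}\Pi x(\Pi x)^\top$.

- Make at most $n+k^2+1$ pulls, chosen deterministically given $\hat m$, with Gram matrix $G_0\succeq nV'$. Let $\hat\theta_0$ be their fit.
- For $j=0,\dots,J:=\lceil\log_2(n/k)\rceil$, perform $2^j\Lambda$ trials. A trial draws $k$ arms $x_1,\dots,x_k$ from $\nu'$ and pulls each of them $h_j=\lceil n/(k2^j)\rceil$ times. It then checks the vector $(\bar y_i-\langle x_i,\hat\theta_0\rangle)_{i\le k}$, where $\bar y_i$ is the average reward of $x_i$.

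**Step 3 (Commit).** Set $\mathcal X_1=\mathcal X$. In phase $\ell=1,2,\dots$, let $\Pi_\ell$ be the projection onto the span of $\Pi\mathcal X_\ell$.

- Make $81k^2\Lambda4^\ell$ pulls from $\mathcal X_\ell$, chosen at the start of the phase. Their Gram matrix $G_\ell$ must have this span as its range and satisfy $\|\Pi x\|^2_{G_\ell^{-1}}\le4^{-\ell}/(80k\Lambda)$ on $\mathcal X_\ell$. Let $\hat\theta_\ell$ be their fit.
- Check $\hat\theta_\ell-\Pi_\ell\hat\theta_0$, as a vector in this span.
- Set $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\langle x,\hat\theta_\ell\rangle\ge\max_{x'\in\mathcal X_\ell}\langle x',\hat\theta_\ell\rangle-2^{1-\ell}\}$.

Appendix B shows that these designs exist and gives the covariances used in the checks.

### 4.2 Regret Analysis

**Theorem 4 (Regret upper bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\sup_{\Theta_{k,\varepsilon}}R_T=O(\Lambda^2n),\qquad \sup_{\Theta}R_T=\tilde O\Big(n+W_0+k^{1/4}T\sqrt{\kappa/n}\Big).$$

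The main step is the following guarantee for the test.

**Lemma 5.** Let $n\le T$. Condition on an outcome of Step 1 with no alarm, and put $u=\theta-\mathbb E\hat\theta_0$.

1. If $\theta\in\hat m$, then Step 2 raises an alarm with probability $O(1/T)$.
2. If $n\ge12(2J+3)\kappa$ and $\max_x\langle x,u\rangle^2>720(2J+3)\Lambda^2\sqrt k\,\kappa/n$, then Step 2, run to completion, raises an alarm with probability $1-O(1/T)$.

**Remark (Why Step 3 keeps checking).** Lemma 5 bounds the misspecification of $\hat m$. Phased elimination could still amplify it by a factor $\sqrt k$ when it extrapolates from the arms it pulls [9]. An amplified error makes $\hat\theta_\ell$ disagree with $\hat\theta_0$, and the check in Step 3 detects this.

**Corollary 6.** For a large enough constant $c$ and every $B\ge c\Lambda^2\big(k\sqrt T+1/(C\varepsilon^2)\big)$,
$$W(B)=\tilde O\Big(\min\big\{T,\ W_0+k^{1/4}T\sqrt{\kappa/B}\big\}\Big).$$

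This matches Theorem 2. The admissible budgets also improve on the bound of [1] for *known* separation. At $C=1$, its term $\kappa^2d_0/\varepsilon^2$ becomes $1/\varepsilon^2$.

## 5 Improved Regret Upper Bounds with Additional Structure

Suppose that $\mathcal X$ is invariant. Let $\hat{\mathcal G}$ be the group of all permutations that preserve every block of $\hat\pi$. The guess can now be tested without estimating any orbit value.

**Algorithm 2.** Keep Step 1, and modify the other steps as follows.

- *Test.* For $j=0,\dots,J:=\lceil\log_2n\rceil$, perform $2^j\Lambda$ trials. A trial draws $x\sim\nu$ and a uniform $g\in\hat{\mathcal G}$, and pulls each of $x$ and $g\cdot x$ exactly $h_j=\lceil n2^{-j}\rceil$ times. It raises an alarm if the two averages differ by more than $2\sqrt{\Lambda/h_j}$.
- *Commit.* Run Step 3 without its checks. Whenever it asks for $x$, pull $g\cdot x$ for a fresh uniform $g\in\hat{\mathcal G}$.

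**Theorem 7.** Under Assumptions 1 and 2, on an invariant arm set, Algorithm 2 satisfies
$$\sup_{\Theta_{k,\varepsilon}}R_T=O(\Lambda^2n),\qquad \sup_\Theta R_T=\tilde O\big(n+W_0+T\sqrt{\kappa/n}\big).$$
Hence Corollary 6 holds without the factor $k^{1/4}$, which matches Theorem 1.

Our lower bounds use the fact that $\mathcal Q$ allows a separated instance to acquire further orbits. When it does not, there is no trade-off.

**Proposition 8.** Suppose that Assumptions 1 and 2 hold, and let $n=\lceil d_0\sqrt T+1/(C\varepsilon^2)\rceil$. There is an algorithm with regret $\tilde O(n)$ on all $\varepsilon$-separated instances with exactly $d_0$ blocks, and regret $\tilde O(n+W_0)$ on $\Theta$.

## 6 Conclusion and Future Work

We determined the cost of not knowing the separation in linear bandits with hidden symmetry. The exponent $3/4$ obtained in [1] is optimal, and its factor $d_0^{1/2}$ can be reduced to $d_0^{1/4}$ and no further. On invariant arm sets that factor can be removed.

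Our bounds match up to logarithms, for worst-case arm sets with $d\gtrsim d_0(d_0+T)$. The trade-off in smaller dimension remains open. So does the interpolation between Theorem 2 and Proposition 8 when the separated instances have almost exactly $d_0$ orbits.

## Tools Used in the Appendices

**Matrix Chernoff bounds [13].** Let $A$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EA$. Then, for $t\ge e$,
$$\Pr(\lambda_{\min}(A)\le\mu_-/2)\le pe^{-\mu_-/(8b)},\qquad\Pr(\lambda_{\max}(A)\ge t\mu_+)\le p(e/t)^{t\mu_+/b}.$$

**Chi-square tails [14, Lemma 8.1].** Let $X$ be chi-square with $p$ degrees of freedom and noncentrality $\lambda$, so that $\mathbb EX=p+\lambda$. Each of the following events has probability at most $e^{-t}$:
$$X\ge p+\lambda+2\sqrt{(p+2\lambda)t}+2t,\qquad X\le p+\lambda-2\sqrt{(p+2\lambda)t}.$$

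**Kiefer–Wolfowitz theorem [15, Theorem 21.1].** A compact set spanning a $p$-dimensional space carries a distribution on at most $p(p+1)/2$ points whose second moment $A$ satisfies $\|x\|^2_{A^{-1}}\le p$ on the set. This is the G-optimal design.

## A Impossibility Result of Adapting to Unknown Separation

Rescale arms by $C^{-1/2}$ and parameters by $C^{1/2}$. This replaces $(K,C,\varepsilon)$ by $(\kappa,1,\sqrt C\varepsilon)$, so we assume $C=1$ in this appendix.

### A.1 The Common Construction

Let $U$ be the set of the last $\lfloor d/2\rfloor$ coordinates. Both arm sets have the form $\mathcal X=\mathcal H\cup\mathcal A$, with a base parameter $\theta^0$ such that:

- **(H1)** $\mathcal H\subseteq\{\pm2\}^d$, and $|\langle x,\theta^0\rangle|\le1/8$ on $\mathcal H$.
- **(H2)** $\|x\|^2\le\kappa$ and $\langle x,\theta^0\rangle=1/2$ on $\mathcal A$.
- **(H3)** $\max_{x\in\mathcal A}\langle x,u\rangle\ge\frac12\sqrt\kappa\|u\|$ whenever $u$ is supported on at most $d_0$ coordinates of $U$.

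Call the arms of $\mathcal H$ *probes*, and let $N$ be the number of rounds in which a probe is pulled. Put
$$z=\frac1{T\sqrt\kappa}\sum_{t:\,x_t\in\mathcal A}x_t,\qquad\text{so that }\|z\|\le1.$$

Call $u$ *small* if it has at most $d_0$ nonzero entries and $\sqrt\kappa\|u\|\le1/8$. As $\kappa\ge4d_0$, a small $u$ has $|\langle x,u\rangle|\le1/8$ on $\mathcal X$. Under $\theta^0+u$, all mean rewards then lie in $[-1,1]$, and probes have mean at most $1/4$.

If a small $u$ is supported in $U$ or is orthogonal to $\mathcal A$, the best mean is at least $1/2$. Hence
$$\mathbb EN\le4R_T(\theta^0+u).\tag{1}$$
If a small $u$ is supported in $U$, the best mean is at least $\frac12+\frac12\sqrt\kappa\|u\|$. So on every trajectory, the sum of the gaps is at least
$$T\sqrt\kappa\,\big(\tfrac12\|u\|-\langle z,u\rangle\big).\tag{2}$$

**Lemma 9.** Let $1\le s\le d_0$, $B>0$ and $\delta=2^{-9}\min\{B^{-1/2},(\kappa s)^{-1/2}\}$. Suppose that $R_T(\theta^0+\delta\mathbf 1_S)\le B$ for all $S\subset U$ of size $s-1$. Then some $S\subset U$ of size $s$ has
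$$R_T(\theta^0+\delta\mathbf 1_S)\ge2^{-11}T\min\{1,\sqrt{\kappa s/B}\}.$$

*Proof.* Take disjoint sets $U_1,\dots,U_s\subset U$ of size $w=2^{13}(s+T)$. Draw $j_i\in U_i$ independently and uniformly. The vector $u=\delta\sum_ie_{j_i}$ is small. Call a coordinate $j$ *heavy* if $z_j>1/(8\sqrt s)$. At most $64s$ coordinates are heavy.

Fix $i$ and the other $s-1$ indices. Let $P$ be the law of the transcript when the $i$th summand of $u$ is omitted, and let $P_j$ be its law when $j_i=j$. By (1), $\mathbb E_PN\le4B$. The chain rule for relative entropy gives
$$\frac1w\sum_{j\in U_i}\mathrm{KL}(P\|P_j)=\frac{\delta^2}{2w}\,\mathbb E_P\sum_t\sum_{j\in U_i}x_{t,j}^2\le\frac{\delta^2}2\Big(16B+\frac{\kappa T}w\Big)\le2^{-13}.$$
By the inequalities of Pinsker and Jensen, $\Pr(j_i\text{ is heavy})\le64s/w+2^{-7}\le2^{-6}$.

By Cauchy–Schwarz,
$$\sum_iz_{j_i}\le\sqrt s/8+\sqrt{\#\{i:j_i\text{ is heavy}\}}.$$
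The right side has expectation at most $\sqrt s/4$, so $\mathbb E\langle z,u\rangle\le\|u\|/4$. By (2), the average regret is at least $T\delta\sqrt{\kappa s}/4$. ∎

Suppose that the parameters in Lemma 9 belong to $\Theta$. Applying the lemma with $B=\sup_\Theta R_T$ and solving for $B$ gives
$$\sup_\Theta R_T=\Omega\big(\min\{T,(\kappa s)^{1/3}T^{2/3}\}\big).\tag{3}$$

### A.2 Proof of Theorem 1

Let $o=\mathbf 1/\sqrt d$ and $\theta^0=o/\sqrt\kappa$. Choose an integer $q\in[\sqrt d,2\sqrt d]$ with the same parity as $d$. Define the invariant sets
$$\mathcal H=\Big\{x\in\{\pm2\}^d:\sum_ix_i=2q\Big\},\qquad\mathcal A=\big\{x:\|x\|^2\le\kappa,\ \langle x,o\rangle=\sqrt\kappa/2\big\}.$$

On $\mathcal H$ we have $\langle x,o\rangle\in[2,4]$, which gives (H1). Property (H2) is immediate. For $u$ as in (H3), $|\langle u,o\rangle|\le\sqrt{d_0/d}\,\|u\|\le\|u\|/4$. Therefore
$$\max_{x\in\mathcal A}\langle x,u\rangle=\frac{\sqrt\kappa}2\langle u,o\rangle+\frac{\sqrt{3\kappa}}2\|u-\langle u,o\rangle o\|\ge\frac{3\sqrt3-1}8\sqrt\kappa\|u\|\ge\frac{\sqrt\kappa}2\|u\|.$$

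We next verify Assumption 2. The second moment of the uniform distribution on $\mathcal H$ commutes with permutations. Its eigenvalue on $o$ is $\lambda=4q^2/d\in[4,16]$, and its eigenvalue on $o^\perp$ is $(4d-\lambda)/(d-1)\ge1$.

Each $m+m'$ lies in the span of $\mathbf 1$ and $\{e_i:i\in S\}$, for some $S$ with $|S|\le2d_0\le\sqrt d$. The projection of a probe onto this span has squared norm
$$4|S|+\frac{(\sum_{i\notin S}x_i)^2}{d-|S|}\le8d_0+\frac{36d}{d/2}\le\kappa.$$
Arms in $\mathcal A$ satisfy the bound by (H2).

Finally, $\theta^0+u\in\Theta$ for every small $u$ with at most $d_0-1$ nonzero entries. Lemma 9 with $s=1$ gives the term $T\sqrt{\kappa/B}$, and (3) with $s=d_0-1$ gives $W_0$, each capped at $T$. The larger of two bounds is at least half their sum. ∎

### A.3 Proof of Lemma 3

Put $\Sigma=\tau^2(I+\Delta)$ and fix a history. Let $D$ be the diagonal matrix of pull counts, and let $Y$ be the vector of summed observations at each index.

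The sampling rule cancels in Bayes' formula. Hence the posterior covariances of $f$ under $P$ and $Q$ are
$$\Phi_P=\tau^2(I+\tau^2D)^{-1},\qquad\Phi_Q=(I+\Sigma D)^{-1}\Sigma,$$
and the posterior means are $\Phi_PY$ and $\Phi_QY$. Direct multiplication gives
$$(I+\Sigma D)(\Phi_Q-\Phi_P)=\tau^2\Delta(I-D\Phi_P)=\Delta\Phi_P.$$
Since $\operatorname{tr}D\le n$, every vector $v$ satisfies
$$\|(I+\Sigma D)v\|_\infty\ge\|(I+\tau^2D)v\|_\infty-\tau^2\|\Delta Dv\|_\infty\ge(1-\alpha)\|v\|_\infty.$$
It follows that every entry of $\Phi_Q-\Phi_P$ has magnitude at most $2\mu\tau^2$, and that
$$\|\Phi_QY-\Phi_PY\|_\infty\le2\|\Delta\Phi_PY\|_\infty.$$

Under $P$, the posterior mean $\Phi_PY$ is a martingale started at zero. Each observation changes one coordinate by a conditionally centred Gaussian. Its variance is $v^2/(1+v)\le\tau^4$, where $v\le\tau^2$ is the current posterior variance of that coordinate.

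So at each time, each coordinate $X$ of $\Delta\Phi_PY$ is sub-Gaussian with variance proxy $b=n\tau^4\mu^2$. In particular $\mathbb E_Pe^{X^2/(4b)}\le\sqrt2$. Jensen's inequality gives
$$\mathbb E_P\|\Delta\Phi_PY\|_\infty^2\le4b\log(\sqrt2L).$$

For $v,v'\ge0$, the inequality $\log t\ge1-1/t$ gives
$$\mathrm{KL}\big(\mathcal N(a,1+v)\,\|\,\mathcal N(a',1+v')\big)\le\tfrac12(v-v')^2+\tfrac12(a-a')^2.$$
Apply this to the conditional law of each observation and sum. Since $nb=\alpha^2$,
$$\mathrm{KL}(P\|Q)\le2b+8nb\log(\sqrt2L)\le8\alpha^2\log(2L).$$
Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 2

**The arm set.** Let $p=\min\{k-2,\lfloor d_0/4\rfloor\}\ge k/8$ and $I_0=\{2,\dots,p+1\}$. Choose disjoint intervals $I_1,\dots,I_{400T}\subset U$ of length $p$. Set $\theta^0_1=1/32$ and $\theta^0_{1+i}=-3\varepsilon i$ for $i\in[p]$, with all other entries zero. The set
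$$\mathcal A=\{x:\|x\|^2\le\kappa,\ x_1=16,\ x_{I_0}=0\}$$
satisfies (H2) and (H3).

Let $\mathcal H$ consist of $L=d^2$ independent uniform points of $\{\pm2\}^d$, and put $\mu=\sqrt{12\log d/p}$. We require the following five properties.

1. The points are distinct. This fails with probability at most $L^22^{-d}$.
2. Their empirical second moment is $\succeq I$. By matrix Chernoff, this fails with probability at most $de^{-d/8}$.
3. $\|\Pi_{m+m'}x\|^2\le\kappa$ for all $x\in\mathcal H$ and $m,m'\in\mathcal M$. By Hoeffding's inequality on a $\frac12$-net of each unit sphere, this fails with probability at most $L|\mathcal Q|^25^{2d_0}e^{-\kappa/32}$.
4. $|\langle x_{I_0},\theta^0_{I_0}\rangle|\le1/16$ on $\mathcal H$. As $\|\theta^0_{I_0}\|^2\le9\varepsilon^2k^3$, this fails with probability at most $2L\exp(-1/(18432\,\varepsilon^2k^3))$.
5. $|\langle x_{I_j},x'_{I_j}\rangle|\le4p\mu$ for all $j\ge0$ and all distinct $x,x'\in\mathcal H$. This fails with probability at most $L^2d\cdot d^{-6}=1/d$.

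For large $c_1$ these probabilities sum to less than one. Fix a set $\mathcal H$ with all five properties. Then (H1) and Assumption 2 hold.

Put $s=\lfloor d_0/4\rfloor$. A vector supported on $[p+1]$ and at most $s$ further coordinates is constant on the blocks of a partition in $\mathcal Q^{\rm sp}$. It is also constant on the blocks of an interval partition with at most $p+2s+2\le d_0$ blocks. Thus $\theta^0+u\in\Theta$ for every small $u$ with such a support, and (3) gives the term $W_0$.

**The prior.** Fix an algorithm with regret at most $B$ on $\Theta_{k,\varepsilon}$, where $B\ge\varepsilon^{-2}\ge1$. For a small constant $c_2>0$, set
$$n=\lceil100B\rceil,\qquad\rho^2=c_2\min\Big\{\frac1\kappa,\frac{\sqrt p}{B\log d}\Big\},\qquad\beta\sim\mathcal N(0,\rho^2I/p)\text{ in }\mathbb R^p.$$
Let $\beta^{(j)}\in\mathbb R^d$ equal $\beta$ on $I_j$ and zero elsewhere.

Call $\beta$ *good* if $\rho/50\le\|\beta\|\le5\rho$ and $\|\beta\|_\infty\le\varepsilon$. The three conditions fail with the following probabilities:

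- at most $\sqrt e/50$, by $\Pr(\chi_p^2\le tp)\le(et)^{p/2}$;
- at most $1/25$, by Markov's inequality;
- at most $3\rho^4/(p\varepsilon^4)\le3c_2^2$, by fourth moments.

So $\beta$ is good with probability at least $22/25$.

For good $\beta$, each $\beta^{(j)}$ is small, and $\theta^0+\beta^{(j)}\in\Theta$. Moreover $\theta^0+\beta^{(0)}\in\Theta_{k,\varepsilon}$. Indeed, its partition has $p+1$ singletons followed by one block, and its values are $\varepsilon$-separated because $\|\beta\|_\infty\le\varepsilon\le1/32$.

**The environments.** We compare three kinds of environment, all with unit Gaussian noise.

- In $P_j$, we draw $\beta$ and use the parameter $\theta^0+\beta^{(j)}$.
- In $Q_j$, probes behave as in $P_j$, but all arms of $\mathcal A$ have mean $1/2$. Thus $Q_0=P_0$.
- In $Q_*$, arms of $\mathcal A$ have mean $1/2$. A probe $x$ has mean $\langle x,\theta^0\rangle+f(x)$, where the $f(x)$ are independent $\mathcal N(0,4\rho^2)$ variables drawn once.

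Define $\mathcal E_0=\{N\le n\}$ and, for $j\ge1$,
$$\mathcal E_j=\mathcal E_0\cap\Big\{\sum_{t:\,x_t\in\mathcal A}\|x_{t,I_j}\|^2\le\kappa/16\Big\}.$$
To compute the probability of $\mathcal E_j$ in any environment, we may stop the algorithm just before a pull that would violate it. The event is then that no stop occurs.

The stopped algorithm pulls at most $n$ probes. Under $Q_j$ and $Q_*$, its other rewards have a known law and can be treated as internal randomness. By property 5, the function $x\mapsto\langle x_{I_j},\beta\rangle$ on $\mathcal H$ has covariance $4\rho^2(I+\Delta)$, with the entries of $\Delta$ bounded by $\mu$. Lemma 3 applies with $\alpha=4n\rho^2\mu=O(c_2/\sqrt{\log d})$. For small $c_2$, it gives
$$|Q_*(\mathcal E_j)-Q_j(\mathcal E_j)|\le1/25\qquad(j\ge0).\tag{4}$$

For $j\ge1$ and fixed $\beta$, the relative entropy from $Q_j$ to $P_j$ of the stopped transcript is at most $\|\beta\|^2\kappa/32$. By convexity, the mixtures have relative entropy at most $\kappa\rho^2/32\le c_2/32$. Hence
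$$|Q_j(\mathcal E_j)-P_j(\mathcal E_j)|\le1/25.\tag{5}$$

**Putting things together.** By (1) and Markov's inequality, $P_0(\mathcal E_0^c)\le3/25+4B/n\le4/25$. By (4), $Q_*(\mathcal E_0^c)\le5/25$.

The intervals are disjoint, so some $j\ge1$ satisfies
$$\mathbb E_{Q_*}\sum_{t:\,x_t\in\mathcal A}\|x_{t,I_j}\|^2\le\frac{\kappa T}{400T}.$$
For this $j$, Markov's inequality gives $Q_*(\mathcal E_j^c)\le6/25$. By (4) and (5), $P_j(\mathcal E_j^c)\le8/25$.

With $P_j$-probability at least $14/25$, therefore, $\mathcal E_j$ holds and $\beta$ is good. On this event $\|z_{I_j}\|\le1/4$, so (2) is at least $T\sqrt\kappa\rho/200$. Gaps are nonnegative, so some good $\beta$ has
$$R_T(\theta^0+\beta^{(j)})\ge\frac{T\sqrt\kappa\rho}{400}=\Omega\Big(T\min\Big\{1,\ k^{1/4}\sqrt{\frac\kappa{B\log d}}\Big\}\Big).$$
Together with the term $W_0$, this proves the theorem. ∎

## B The Case of General Arm Sets

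The regret never exceeds $2T$, so we may assume $n\le T$. Then $k^2\le n$ and $J=O(\Lambda)$. Let $m_\star\in\mathcal M$ contain $\theta$.

Our union bounds have total probability $O((d+T\Lambda)e^{-\Lambda})=O(1/T)$. The exceptional events therefore contribute $O(1)$ to the regret.

### B.1 Designs and Standard Estimates

**The designs exist.** By Kiefer–Wolfowitz, $\|\Pi x\|^2_{V'^{-1}}\le2k$ on $\mathcal X$. By Carathéodory's theorem, $V'$ is the second moment of a design on at most $k^2+1$ arms. Multiply its weights by $n$ and round up. This gives $G_0\succeq nV'$, so
$$\|\Pi x\|^2_{G_0^{-1}}\le2k/n\qquad(x\in\mathcal X).\tag{6}$$
In phase $\ell$, multiply the weights of a G-optimal design for $\Pi\mathcal X_\ell$ by $80k^2\Lambda4^\ell$, round up, and pad with active arms. If $\Pi\mathcal X_\ell=\{0\}$, pull any active arm, take the fit to be zero, and skip the check.

Steps 1 and 2 use $O(\Lambda^2n)$ pulls in total.

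**Accuracy of Step 1.** The vector $V^{-1}x_ty_t$ has mean $\theta$. Its $i$th coordinate has second moment at most $2(V^{-1})_{ii}\le2/C$. By Chebyshev's inequality, a batch average errs by more than $\varepsilon/5$ in a given coordinate with probability at most $1/4$. By Hoeffding's inequality,
$$\Pr(\|\tilde\theta-\theta\|_\infty>\varepsilon/5)\le de^{-\Lambda}.\tag{7}$$
Outside this event, equal coordinates of $\theta$ are joined, and coordinates that differ by at least $\varepsilon$ are not. So $\hat\pi$ is the true partition whenever $\theta\in\Theta_{k,\varepsilon}$.

**Accuracy of a check.** Put $\lambda_0=20\sqrt k\Lambda$. If $\mathbb Er=0$, a check raises an alarm with probability at most $e^{-\Lambda}$. If $\lambda:=\|\mathbb Er\|^2_{\Gamma^{-1}}\ge\lambda_0$, it fails to raise one with probability at most $e^{-\Lambda}$. Both claims follow from the chi-square tails, the second because
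$$\lambda-2\sqrt{(k+2\lambda)\Lambda}\ge\lambda/2-2\sqrt{k\Lambda}-4\Lambda\ge2\sqrt{k\Lambda}+2\Lambda.$$

**Regret of EMC.** The bound $\tilde O(W_0)$ is from [1]. We include a proof that covers every horizon.

EMC draws $t=\lceil(c\kappa d_0\Lambda)^{1/3}T^{2/3}\rceil$ arms from $\nu$, for a large constant $c$. It computes the least-squares estimate $\hat\theta$ over $\bigcup_{m\in\mathcal M}m$ and then plays greedily. If $T<c\kappa d_0\Lambda$, the bound is trivial. Otherwise $t\ge c\kappa d_0\Lambda$.

Let $X$ be the design matrix. By matrix Chernoff and the chi-square tails, with probability $1-O(1/T)$ every $F=m+m_\star$ satisfies
$$\|Xv\|^2\ge tC\|v\|^2/2\ \text{ for all }v\in F,\qquad\|\Pi_{XF}\eta\|^2=O(d_0\Lambda).$$
The error $v=\hat\theta-\theta$ lies in such an $F$ and satisfies $\|Xv\|^2\le2\langle\eta,Xv\rangle$. Hence $\|Xv\|\le2\|\Pi_{XF}\eta\|$, and
$$\max_x|\langle x,v\rangle|\le\sqrt K\|v\|=O(\sqrt{\kappa d_0\Lambda/t}).$$
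The regret is $O(t+T\sqrt{\kappa d_0\Lambda/t})=\tilde O(W_0)$.

**Lemma 10 (Work investment).** Let $Z\ge0$ and $a>0$, and suppose that $\Pr(Z>2^ja)\le2^{-j}$ for $j=0,\dots,J$. Suppose also that one of the following holds:

- (i) $Z\le2^{J+1}a$ almost surely;
- (ii) $\mathbb EZ^2\le\frac{2^J}{4(2J+3)}(\mathbb EZ)^2<\infty$.

Then $\mathbb EZ\le2(2J+3)a$.

*Proof.* For $b\ge a$, a split into dyadic ranges gives
$$\mathbb EZ\le(2J+3)b+\mathbb E[Z\mathbf 1\{Z>2^{J+1}b\}].$$
In case (i), take $b=a$. In case (ii), suppose the claim fails and take $b=\mathbb EZ/(2(2J+3))>a$. The last term is at most $\mathbb EZ^2/(2^{J+1}b)\le\mathbb EZ/4$. This gives $\mathbb EZ\le\frac34\mathbb EZ$, a contradiction. ∎

**Lemma 11 (Elimination).** Let $f:\mathcal X\to[-1,1]$ be continuous and let $\omega\ge0$. Suppose that every phase, except possibly the last one played, satisfies $|\langle x,\hat\theta_\ell\rangle-f(x)|\le2^{-\ell}+\omega$ on $\mathcal X_\ell$. Then the arms requested in Step 3 have total regret $O(k\sqrt{T\Lambda}+T\Lambda\omega)$ with respect to $f$.

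*Proof.* Let $v_\ell=\max_{\mathcal X_\ell}f$. If a maximiser of $f$ is eliminated in phase $\ell$, then the empirical maximiser has value at least $v_\ell-2\omega$. So $v_{\ell+1}\ge v_\ell-2\omega$. Every survivor has value at least $v_\ell-4\cdot2^{-\ell}-2\omega$.

Thus arms in $\mathcal X_\ell$ have gap at most $8\cdot2^{-\ell}+2\ell\omega$. There are $O(\Lambda)$ phases, and
$$\sum_\ell2^{-\ell}\min\{81k^2\Lambda4^\ell,T\}=O(k\sqrt{T\Lambda}).\qquad∎$$

Finally, suppose that the noise variables in phase $\ell$ are independent and sub-Gaussian with variance proxy 2. Let $\bar\theta_\ell$ be the mean of $\hat\theta_\ell$ given the earlier phases. Each coordinate of $G_\ell^{1/2}(\hat\theta_\ell-\bar\theta_\ell)$ has variance proxy 2. So with probability at least $1-2ke^{-\Lambda}$, we have $\|\hat\theta_\ell-\bar\theta_\ell\|^2_{G_\ell}\le4k\Lambda$, and hence
$$|\langle x,\hat\theta_\ell-\bar\theta_\ell\rangle|\le2^{-\ell-1}\qquad(x\in\mathcal X_\ell).\tag{8}$$

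### B.2 Proof of Lemma 5

From now on, condition on an outcome of Step 1 with no alarm. We analyse a virtual run that records later alarms but ignores them, and that completes Step 2 and the first $\Lambda$ phases even beyond the horizon. It agrees with the real run up to the first alarm or the horizon.

The virtual run never uses $\hat\theta_0$ to choose arms. So, given the arms of any check, $\hat\theta_0$ is Gaussian on $\hat m$ with covariance $G_0^{-1}$ and is independent of the rewards of that check.

In a trial at level $j$, let $X$ have rows $(\Pi x_i)^\top$. The checked vector has mean $(\langle x_i,u\rangle)_{i\le k}$ and covariance
$$\Gamma=h_j^{-1}I+XG_0^{-1}X^\top.$$
If $\theta\in\hat m$, then $u=0$. A union bound over the $O(T\Lambda)$ trials proves part 1.

For part 2, put $w_i=V'^{-1/2}\Pi x_i$. These vectors have identity second moment on $\hat m$, and $\|w_i\|^2\le2k$. By matrix Chernoff, $\|\sum_iw_iw_i^\top\|\le8k\Lambda$ except with probability $ke^{-\Lambda}$. When this bound holds,
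$$\|\Gamma\|\le\frac{k2^j}n+\frac{8k\Lambda}n\le\frac{9k\Lambda2^j}n.$$
Let $Z=\sum_{i\le k}\langle x_i,u\rangle^2$ and $a=9k\Lambda\lambda_0/n$. Such a trial has noncentrality at least $\lambda_0$ whenever $Z>2^ja$.

Suppose that $\Pr(Z>2^ja)>2^{-j}$ for some $j\le J$. Then one of the $2^j\Lambda$ trials at level $j$ has $Z>2^ja$, except with probability $e^{-\Lambda}$. An alarm follows with probability $1-O(1/T)$.

It remains to show that such a $j$ exists. Suppose not. Since $u\in m_\star+\hat m$ and $\mathbb EZ\ge kC\|u\|^2/2$,
$$\max_x\langle x,u\rangle^2\le K\|u\|^2\le2\kappa\,\mathbb EZ/k.\tag{9}$$
Using independence and $k\le\kappa$, we get
$$\mathbb EZ^2\le(\mathbb EZ)^2+k\,\mathbb E_{\nu'}\langle x,u\rangle^4\le\frac{3\kappa}k(\mathbb EZ)^2.$$
As $2^J\ge n/k$ and $n\ge12(2J+3)\kappa$, Lemma 10(ii) applies. Together with (9), it gives
$$\max_x\langle x,u\rangle^2\le36(2J+3)\Lambda\lambda_0\kappa/n=720(2J+3)\Lambda^2\sqrt k\,\kappa/n.$$
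This contradicts the hypothesis. ∎

### B.3 Proofs of Theorem 4 and Corollary 6

Given the earlier phases of the virtual run, the vector checked in phase $\ell$ is Gaussian. Its mean and covariance are
$$b_\ell=\bar\theta_\ell-\Pi_\ell\mathbb E\hat\theta_0,\qquad\Gamma_\ell=G_\ell^{-1}+\Pi_\ell G_0^{-1}\Pi_\ell.$$

**Separated instances.** By (7), we may assume that $\theta\in\hat m$. Then $\bar\theta_\ell=\Pi_\ell\theta$ and $b_\ell=0$. With probability $1-O(1/T)$, there is no alarm and (8) holds in every phase. Lemma 11 applies with $f(x)=\langle x,\theta\rangle$ and $\omega=0$. The regret is $O(\Lambda^2n+k\sqrt{T\Lambda})=O(\Lambda^2n)$.

**All instances.** If $n<12(2J+3)\kappa$, the claimed bound is trivial. Assume otherwise. Steps 1 and 2 cost $\tilde O(n)$, and the rounds after an alarm cost $\tilde O(W_0)$. It remains to bound the cost of Step 3.

Outside an event of probability $O(1/T)$, the following three statements hold.

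- If Step 3 is reached, then $\max_x|\langle x,u\rangle|=\tilde O(k^{1/4}\sqrt{\kappa/n})$, by Lemma 5.
- Inequality (8) holds in every phase.
- Every phase that passes its check has $\|b_\ell\|^2_{\Gamma_\ell^{-1}}\le\lambda_0$.

Consider a phase that passes its check, and let $x\in\mathcal X_\ell$. By Cauchy–Schwarz and (6),
$$|\langle x,b_\ell\rangle|\le\sqrt{\lambda_0}\big(\|\Pi x\|_{G_\ell^{-1}}+\|\Pi x\|_{G_0^{-1}}\big)\le2^{-\ell-1}+\sqrt{2k\lambda_0/n}.$$
Since $\Pi_\ell x=\Pi x$, we have
$$\langle x,\hat\theta_\ell-\theta\rangle=\langle x,\hat\theta_\ell-\bar\theta_\ell\rangle+\langle x,b_\ell\rangle-\langle x,u\rangle.$$
Every phase before the last one played has passed its check. So Lemma 11 applies with $f(x)=\langle x,\theta\rangle$ and
$$\omega=\max_x|\langle x,u\rangle|+\sqrt{2k\lambda_0/n}=\tilde O(k^{1/4}\sqrt{\kappa/n}),$$
where we used $k\le\kappa$. This proves Theorem 4.

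For Corollary 6, run EMC alone if $B$ exceeds its regret bound. Otherwise $B=\tilde O(W_0)$. In that case run Algorithm 1 with $n=\Theta(B/\Lambda^2)$, chosen to meet the budget. The term $n$ is then absorbed by $\tilde O(W_0)$. ∎

## C Improved Regret Bounds

### C.1 Proof of Theorem 7

Again assume $n\le T$. The guess and the test use $O(\Lambda^2n)$ pulls. Condition on Step 1 and put $u=\theta-\Pi\theta\in m_\star+\hat m$. A uniform $g\in\hat{\mathcal G}$ satisfies $\mathbb E_g[g\cdot x]=\Pi x$.

**The test.** Let $Z=\langle x-g\cdot x,\theta\rangle^2\le4$ and $a=16\Lambda/n$. The noise in the difference of the two averages is $\mathcal N(0,2/h_j)$. Its magnitude is at most $2\sqrt{\Lambda/h_j}$ in all trials, except with probability $O(1/T)$.

On this event there is no alarm if $\theta\in\hat m$. Also, any trial at level $j$ with $Z>2^ja\ge16\Lambda/h_j$ raises one. Hence, if $\Pr(Z>2^ja)>2^{-j}$ for some $j\le J$, the test raises an alarm with probability $1-O(1/T)$.

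Otherwise Lemma 10(i) applies, since $4\le2^{J+1}a$. Jensen's inequality over $g$ gives
$$C\|u\|^2\le\mathbb E_\nu\langle x-\Pi x,\theta\rangle^2\le\mathbb EZ=O(\Lambda^2/n).$$
Therefore $\max_x|\langle x,u\rangle|=O(\Lambda\sqrt{\kappa/n})$.

**The commit step.** A request for $x$ returns a reward with mean $f(x)=\langle x,\Pi\theta\rangle$. The noise is $\eta+\langle g\cdot x-\Pi x,\theta\rangle$, which has variance proxy 2 by Hoeffding's lemma. Thus $\bar\theta_\ell=\Pi_\ell\theta$. By (8), Lemma 11 applies to $f$ with $\omega=0$.

Averaged over $g$, the true gap of this request is at most
$$\max f-f(x)+\max_{x'}|\langle x',u\rangle|.$$
So the commit step costs $O(k\sqrt{T\Lambda}+T\Lambda\sqrt{\kappa/n})$. On separated instances, (7) gives $u=0$ with high probability, and the second term is absent. Adding the cost of EMC after an alarm proves both bounds. The statement about $W(B)$ follows as in Corollary 6. ∎

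### C.2 Proof of Proposition 8

Run Step 1 with $k=d_0$. If $\hat\pi\in\mathcal Q$ and $\hat\pi$ has exactly $d_0$ blocks, run Step 3 without checks. Otherwise run EMC.

Outside the event in (7), every block of $\hat\pi$ is a union of level sets of $\theta$. There are at most $d_0$ level sets. So if $\hat\pi$ has $d_0$ blocks, they are exactly the level sets, and $\theta\in\hat m$. Step 3 then costs $O(d_0\sqrt{T\Lambda})$, by (8) and Lemma 11.

This case always occurs for a separated instance with exactly $d_0$ blocks. In every other case, EMC costs $\tilde O(W_0)$. Step 1 adds $O(\Lambda n)$ in both cases. ∎
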